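# The Optimal Communication–Computation Trade-off for Decentralized Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inequalities give a common language for minimization, saddle point and equilibrium problems. We consider strongly monotone finite-sum inequalities distributed over a fixed or time-varying network. Earlier work bounds communication and local computation separately. We show that the two costs cannot in general be minimized together. On fixed networks we determine the trade-off between them up to absolute constants. On time-varying networks our bounds differ only by one network factor inside a logarithm. With the optimal number of communication rounds, our algorithm reduces the leading term in the local complexity of Kovalev et al. (2022) by a factor of up to the square root of the number of nodes, under a weaker monotonicity assumption. Our lower bounds hold for linear-span methods with arbitrary adaptive sampling.

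## 1 Introduction

A variational inequality (VI) expresses the optimality conditions of a convex program, a zero-sum game or a monotone equilibrium problem [18]. In learning applications, such as robust regression and adversarial training, its operator is an average over data stored on many devices.

### 1.1 Decentralized algorithms for variational inequalities

Suppose that $M$ nodes hold $n$ components each. Let $\mu$ be the strong monotonicity constant, $L$ the Lipschitz constant of the local operators, and $\bar L$ the average Lipschitz constant of their components. Put $\kappa=L/\mu$. In this section we omit the common factor $\log(1/\varepsilon)$.

Kovalev et al. [1, Theorems 4.2 and 4.3] solve this problem with $O(n+\sqrt n\,\bar L/\mu)$ local steps. Their leading communication term is $\sqrt\chi\,\kappa$ on fixed networks and $B\chi\kappa$ on $B$-connected time-varying networks, where $\chi$ is the characteristic number of the network. These communication terms are optimal [1, 4, 5].

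Their local complexity, however, does not decrease with $M$. For saddle point problems on fixed networks, Chen et al. [2] obtain such a decrease at the price of logarithmic factors. This leaves a question:

> *How many communication rounds are needed for a given amount of local computation? In particular, can one method be optimal in both?*

### 1.2 Our contributions and related work

Write
$$r=\bar L/L,\qquad b_*=1+r\sqrt{n/M}.$$

**(a) Lower bounds.** A method that uses $b\kappa$ local steps needs
$$\Omega\Big(\sqrt\chi\,\kappa\,\log\Big(2+\frac{r^2}{b\sqrt\chi}\Big)\Big)$$
rounds on a worst-case fixed network, and an analogous bound holds on time-varying networks. Moreover, $b$ cannot be of smaller order than $b_*$, even with free communication. **Thus no span method is optimal in both resources for all parameter values.** In particular, the logarithmic factors in [2] cannot all be removed. The lower bounds in [1, 2, 4, 5] concern one resource at a time.

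**(b) Optimal decentralized algorithms.** **One algorithm, with an adjustable batch size, attains this trade-off on fixed networks.** It also works on directed time-varying networks and allows a nonsmooth composite term. With optimal communication, it replaces the term $\sqrt n\,\bar L/\mu$ of [1] by at most $(\sqrt{n/M}+r)\bar L/\mu$. Unlike [1], it needs strong monotonicity only of the average operator.

**Table 1.** Upper bounds for $1\le r\le\sqrt n$, up to constants and the factor $\log(1/\varepsilon)$.

| Network | Reference | Communication rounds | Local steps |
|---|---|---|---|
| Fixed | [1] | $\sqrt\chi\,\kappa$ | $n+r\sqrt n\,\kappa$ |
| Fixed | [2], saddle points | $\tilde O(\sqrt\chi\,\kappa)$ | $\tilde O(n+b_*\kappa)$ |
| Fixed | **Theorem 4.3** | $\sqrt\chi\,\kappa$ | $n+(b_*+r^2/\sqrt\chi)\kappa$ |
| Fixed | **Theorem 4.3**, $b\ge b_*$ | $\sqrt\chi\,\kappa\log(2+\frac{r^2}{b\sqrt\chi})$ | $n+b\kappa$ |
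| Time-varying | [1] | $B\chi\kappa$ | $n+r\sqrt n\,\kappa$ |
| Time-varying | **Theorem 4.5** | $B\chi\kappa$ | $n+(b_*+r^2)\kappa$ |
| Time-varying | **Theorem 4.5**, $b\ge b_*$ | $B\chi\kappa\log(2+\frac{r^2}{b})$ | $n+b\kappa$ |

The method of [2] uses global smoothness constants, so its smoothness assumptions are weaker than ours. Luo and Ye [3] gave an earlier variance-reduced method with repeated gossip. Novoselov et al. [6] study how the number of rounds limits the pooling of samples in a different, federated model.

**(c) Scope.** On time-varying networks, a factor $\chi$ inside the logarithm separates our two bounds. We also do not prove that the additive term $n\log(1/\varepsilon)$ is necessary; it matters only when $n>b_*\kappa$. The results are theoretical, and the numerical constants are not optimized.

## 2 Problem Setup and Assumptions

The Euclidean norm is $|\cdot|$. Bold letters denote stacked vectors $\mathbf z=(z_1,\dots,z_M)\in(\mathbb R^d)^M$, with
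$$\langle\mathbf z,\mathbf y\rangle=\frac1M\sum_m\langle z_m,y_m\rangle,\qquad \|\mathbf z\|^2=\langle\mathbf z,\mathbf z\rangle,\qquad \bar z=\frac1M\sum_m z_m .$$
We identify $z\in\mathbb R^d$ with $(z,\dots,z)$. Matrices of size $M\times M$ act on the node index, and $P=I-\mathbf 1\mathbf 1^\top/M$. Thus $\|\mathbf z\|^2=|\bar z|^2+\|P\mathbf z\|^2$.

### 2.1 Decentralized variational inequalities

We seek $z^*$ such that
$$\langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\text{for all }z\in\mathbb R^d, \tag{1}$$
where
$$F=\frac1M\sum_{m=1}^M F_m,\qquad F_m=\frac1n\sum_{i=1}^nF_{m,i}.$$
The function $g$ is proper, closed and convex, and every node can evaluate its proximal map. Only node $m$ can evaluate $F_{m,i}:\mathbb R^d\to\mathbb R^d$. The formulation in [1] uses a sum over nodes, which amounts to rescaling $g$. We write $\mathbf F(\mathbf z)=(F_m(z_m))_{m\le M}$.

All methods start at zero. For $0<\varepsilon\le1/4$, an *$\varepsilon$-solution* is a random point $\hat z$ with $\mathbb E|\hat z-z^*|^2\le\varepsilon R_0^2$, where
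$$R_0^2=|z^*|^2+L^{-2}\|P\mathbf F(0)\|^2 .$$
We abbreviate $\tau=\kappa\ln(1/\varepsilon)$.

### 2.2 Assumptions

**Assumption 2.1 (Lipschitzness).** For all $m,u,v$,
$$|F_m(u)-F_m(v)|\le L|u-v|,\qquad \frac1n\sum_i|F_{m,i}(u)-F_{m,i}(v)|^2\le\bar L^2|u-v|^2 .$$

We take $1\le r=\bar L/L\le\sqrt n$. The upper limit is the one for which the batch size $r\sqrt n$ of [1] is at most $n$.

**Assumption 2.2 (Monotonicity).** Every $F_m$ is monotone, and $\langle F(u)-F(v),u-v\rangle\ge\mu|u-v|^2$ for all $u,v$.

### 2.3 Communication and gossip

An off-diagonal entry of a gossip matrix may be nonzero only if the corresponding edge is present.

**Assumption 2.3 (Fixed network).** The graph is undirected and connected. Its gossip matrix $W$ is symmetric, has kernel $\operatorname{span}\{\mathbf 1\}$, and has all other eigenvalues in $[1/\chi,1]$.

**Assumption 2.4 (Time-varying network).** The possibly directed graphs and their gossip matrices $W(t)$ form a deterministic sequence, with $W(t)\mathbf 1=W(t)^\top\mathbf 1=0$. For every $t$ and every $x\perp\mathbf 1$,
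$$|(I-W(t+B-1))\cdots(I-W(t))x|^2\le(1-1/\chi)|x|^2 .$$

## 3 Lower Bounds

We use the span model of [1], but allow the algorithm to choose which components to query.

**Definition 3.1 (Oracle).** Each node has a memory, which is a linear subspace initially equal to $\{0\}$.

- **Local step.** In parallel, each node $m$ chooses one index $i$. It evaluates $F_{m,i}$ at finitely many points already in its memory and adds the answers to it. Proximal steps on points in memory are free.
- **Communication round.** Each node adds the memories of its current in-neighbors to its own.
- **Output.** The output lies in the span of all memories.

All decisions, including the order of operations and the stopping time, may be random. They may depend on the entire network sequence and on all answers received so far by any node. They depend on the operators only through those answers.

A batch of size $b$ takes $b$ local steps. We call a procedure a *$(K,N)$-method* on a given network if, on every problem satisfying Assumptions 2.1 and 2.2, in any dimension, it finds an $\varepsilon$-solution using at most $K$ rounds and $N$ local steps in expectation. Throughout this section, $\kappa\ge2$.

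**Theorem 3.2 (Lower bound – any network).** Every $(K,N)$-method on any network with $M$ nodes satisfies $N+n=\Omega(b_*\tau)$.

**Theorem 3.3 (Lower bound – fixed network).** Let $\chi\ge5000$, $M\ge\sqrt\chi$ and $\tau\ge1000\ln M$. There is a network with $M$ nodes satisfying Assumption 2.3 on which, for every $b>0$, every $(K,b\tau)$-method has
$$K=\Omega\Big(\sqrt\chi\,\tau\log\Big(2+\frac{r^2}{b\sqrt\chi}\Big)\Big).$$

**Theorem 3.4 (Lower bound – time-varying network).** Let $\chi\ge5000$, $B\in\mathbb N$, $M\ge\chi$ and $\tau\ge1000\ln M$. There is a network with $M$ nodes satisfying Assumption 2.4 on which, for every $b>0$, every $(K,b\tau)$-method has
$$K=\Omega\Big(B\chi\,\tau\log\Big(2+\frac{r^2}{b\chi}\Big)\Big).$$

The proofs are in Appendix B. The hard instances are quadratic saddle point problems with $g=0$ in which every component is $\mu$-strongly monotone. They therefore satisfy the stronger assumptions of [1].

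For an example, take $r=\sqrt n$, $M=n^2$, $\kappa\ge n$ and $\chi=5000$, with $n$ large. By Section 4, one method has $N=O(\tau)$ and another has $K=O(\tau)$. But Theorem 3.3 gives
$$N=O(\tau)\ \Longrightarrow\ K=\Omega(\tau\log n),\qquad K=O(\tau)\ \Longrightarrow\ N=\Omega(n\tau).$$

## 4 Optimal Algorithms

The algorithm uses the network through one operation.

**Definition 4.1 (Mixing).** A call to $\operatorname{Mix}_S$ multiplies its input by a deterministic matrix $A$, which may change between calls, such that
$$A\mathbf 1=A^\top\mathbf 1=\mathbf 1,\qquad \|PA\|\le\frac19,\qquad \max_m|PAe_m|^2\le\frac1{81S}. \tag{2}$$
Here $\|PA\|$ is the spectral norm, and $e_m$ is the $m$-th basis vector of $\mathbb R^M$.

Choose an integer $b$ with $r\sqrt{n/M}\le b\le n$, and set
$$S=\max\Big\{1,\frac{r^2}{b}\Big\},\quad p=\frac b{4n},\quad a=\frac14\sqrt{\frac SM},\quad \eta=\frac1{400L},\quad T=\lceil5\cdot10^7\kappa\rceil. \tag{3}$$
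Since $r^2/b\le r\sqrt{M/n}\le\sqrt M$, we have $S\le M$. Hence $p,a\le1/4$.

**Algorithm 1 (one stage).**

**Input:** $\mathbf z^0$ and $\mathbf s^0$, where $\mathbf s^0$ and $\mathbf F(\mathbf z^0)$ have the same mean.

**Initialization:** $\mathbf w^0=\mathbf y^0=\mathbf z^0$, $\ \mathbf v^0=\mathbf F(\mathbf z^0)$, $\ \mathbf s^{-1}=\mathbf s^0$, $\ \mathbf x^0=0$.

**For** $k=0,\dots,T-1$:

1. $\mathbf u^k=(1-p-a)\mathbf z^k+p\mathbf w^k+a\mathbf y^k-\eta(2\mathbf s^k-\mathbf s^{k-1})$.
2. $\mathbf x^{k+1}=\operatorname{Mix}_S(\mathbf x^k+\operatorname{prox}_{\eta g}(\mathbf u^k))$, with the proximal map applied at each node.
3. $\mathbf z^{k+1}=\mathbf x^{k+1}-\mathbf x^k$ and $\mathbf y^{k+1}=(1-a)\mathbf y^k+a\mathbf z^{k+1}$.
4. Each node independently draws $b$ uniform indices with replacement. Let $\hat{\mathbf F}$ be the resulting minibatch version of $\mathbf F$.
5. $\mathbf v^{k+1}=\hat{\mathbf F}(\mathbf z^{k+1})+(1-a)\big(\mathbf v^k-\hat{\mathbf F}(\mathbf z^k)\big)+a\big(\mathbf F(\mathbf w^k)-\hat{\mathbf F}(\mathbf w^k)\big)$.
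6. $\mathbf s^{k+1}=\operatorname{Mix}_S(\mathbf s^k+\mathbf v^{k+1}-\mathbf v^k)$.
7. Using a fresh shared coin, set $\mathbf w^{k+1}=\mathbf z^{k+1}$ with probability $p$, and $\mathbf w^{k+1}=\mathbf w^k$ otherwise.

**Output:** $\mathbf z^+=\frac1T\sum_{k=1}^T\mathbf z^k$ and $\mathbf s^+=\operatorname{Mix}_S(\mathbf s^0+\mathbf F(\mathbf z^+)-\mathbf F(\mathbf z^0))$.

The first stage has input $(0,\mathbf F(0))$. Mixing preserves means, so each output is a valid input for the next stage.

**Theorem 4.2 (One stage).** Under Assumptions 2.1 and 2.2, with parameters (3),
$$\mathbb E\big[\|\mathbf z^+-z^*\|^2+\eta^2\|P\mathbf s^+\|^2\big]\le\tfrac12\big(\|\mathbf z^0-z^*\|^2+\eta^2\|P\mathbf s^0\|^2\big).$$

Appendix A explains the design, and Appendix C contains the proof.

After $\lceil\log_2(1/\varepsilon)\rceil$ stages, the local iterates satisfy $\mathbb E\|\mathbf z-z^*\|^2\le\varepsilon R_0^2$. In particular, their mean is an $\varepsilon$-solution. A stage uses $2T+1$ mixing calls and $O(n+T(b+pn))$ local steps in expectation. The total cost is therefore
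$$O(\tau)\ \text{mixing calls}\qquad\text{and}\qquad O\big((n+b\kappa)\log(1/\varepsilon)\big)\ \text{local steps}. \tag{4}$$

### 4.1 Fixed networks

**Theorem 4.3 (Upper bound – fixed network).** Under Assumptions 2.1–2.3, for every integer $b\in[r\sqrt{n/M},n]$, restarted Algorithm 1 finds an $\varepsilon$-solution with
$$O\Big(\sqrt\chi\,\kappa\log\Big(2+\frac{r^2}{b\sqrt\chi}\Big)\log\frac1\varepsilon\Big)\ \text{rounds}\quad\text{and}\quad O\Big((n+b\kappa)\log\frac1\varepsilon\Big)\ \text{expected local steps}.$$
In particular, $O(\sqrt\chi\,\kappa\log\frac1\varepsilon)$ rounds suffice together with
$$O\Big(\Big[n+\frac L\mu+\sqrt{\frac nM}\,\frac{\bar L}\mu+\frac{\bar L^2}{\sqrt\chi\,L\mu}\Big]\log\frac1\varepsilon\Big)\ \text{expected local steps}.$$

*Proof.* By (4), it suffices to implement $\operatorname{Mix}_S$. Put $h=\lceil\sqrt\chi\rceil$. Choose a maximal set of centers with pairwise distances greater than $2h$, and grow a breadth-first forest from them. This is done once and depends only on the graph.

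Each tree has depth at most $2h$ and contains the ball of radius $h$ around its center. So it has at least $h$ nodes or contains the whole graph. Let $C$ be exact averaging within each tree. It takes $4h$ rounds, and $|PCe_m|^2\le1/h$.

Put $\delta=\frac19\min\{1,(\sqrt\chi/S)^{1/2}\}$. As in [17], a scaled Chebyshev polynomial $Q$ of degree $O(\sqrt\chi\log(1/\delta))$ satisfies $Q(0)=1$ and $|Q|\le\delta$ on $[1/\chi,1]$. Then $A=Q(W)C$ satisfies (2) and takes $O(\sqrt\chi\log(2+S/\sqrt\chi))$ rounds.

For the last claim, take $b=\lceil\max\{r\sqrt{n/M},\,r^2/\sqrt\chi\}\rceil$. ∎

**Corollary 4.4 (Optimal trade-off).** There is an absolute constant $C_0$ with the following property. In the setting of Theorem 3.3, allow $b\tau$ local steps, where $b\ge C_0(b_*+n/\kappa)$. Then the optimal number of rounds, in the worst case over fixed networks, is
$$\Theta\Big(\sqrt\chi\,\tau\log\Big(2+\frac{r^2}{b\sqrt\chi}\Big)\Big).$$

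*Proof.* Apply Theorem 4.3 with batch size $\min\{n,\lfloor b/C_0\rfloor\}$, and use Theorem 3.3. ∎

If $n\le b_*\kappa$ and $\varepsilon$ is below an absolute constant, Theorem 3.2 shows that the corollary covers every feasible budget, up to a constant factor.

### 4.2 Time-varying networks

**Theorem 4.5 (Upper bound – time-varying network).** Under Assumptions 2.1, 2.2 and 2.4, for every integer $b\in[r\sqrt{n/M},n]$, restarted Algorithm 1 finds an $\varepsilon$-solution with
$$O\Big(B\chi\kappa\log\Big(2+\frac{r^2}{b}\Big)\log\frac1\varepsilon\Big)\ \text{rounds}\quad\text{and}\quad O\Big((n+b\kappa)\log\frac1\varepsilon\Big)\ \text{expected local steps}.$$
In particular, $O(B\chi\kappa\log\frac1\varepsilon)$ rounds suffice together with
$$O\Big(\Big[n+\sqrt{\frac nM}\,\frac{\bar L}\mu+\frac{\bar L^2}{L\mu}\Big]\log\frac1\varepsilon\Big)\ \text{expected local steps}.$$

*Proof.* Let $A$ be the product of $B\lceil\chi\ln(81S)\rceil$ consecutive matrices $I-W(t)$. Then $\|PA\|^2\le1/(81S)$, which gives (2). Now apply (4). For the last claim, take $b=\lceil\max\{r\sqrt{n/M},\,r^2\}\rceil$. ∎

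No knowledge of future graphs is used. The bound matches Theorem 3.4 if $r^2/b=O(1)$, if $r^2/b\ge\chi^2$, or if $\chi=O(1)$ with $B$ arbitrary.

# Supplementary Materials

## A Discussion and intuition of Algorithm 1

The algorithm is built from known parts:

- the reflected step of [11];
- the pull toward a random snapshot $\mathbf w$, from [12] and [1];
- gradient tracking [16];
- error feedback for gossip, as in [9];
- a hybrid recursive estimator [13, 14], which was combined with tracking for nonconvex minimization in [15].

The difficulty is that averaging over all nodes divides the variance by $M$, whereas a short mixing call divides it only by about $S$. We therefore inject the large noise, which is proportional to the distance from the snapshot, with the small weight $a\approx\sqrt{S/M}$. The remaining noise is proportional to the length of one step. A batch of size $r^2/S$ controls it.

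The estimator is now biased, with a memory of about $1/a$ iterations. The second anchor $\mathbf y$ averages the iterates over the same time scale, and the pull toward it pays for this bias (Lemma C.1). Finally, lines 2 and 3 make the disagreement $P\mathbf z^k$ a difference of small vectors. Summation by parts then removes the need for a mixing accuracy that depends on $\kappa$ (Lemma C.3).

## B Proof of Theorems 3.2, 3.3 and 3.4

We start from a bilinear chain, as in [7], and distribute its links among components, as in [8]. The time-varying network uses the rotating stars of [9]. The joint bound comes from an exponential moment argument of the kind used for branching random walks.

### B.1 The operators

Fix $\beta\in\{1,M\}$ and $\sigma>0$. Define $q\in(0,1)$ by $q^{-1}-q=\mu/\sigma$, so that $\ln(1/q)\le\mu/(2\sigma)$. Choose $\ell\ge1$ with $q^{2\ell+2}\le\varepsilon$.

Index the coordinates by words $v$ of length $|v|\le\ell$ over the alphabet $\{1,\dots,\beta\}$. They form a tree with root $\varnothing$. A *link* is a pair $(v,vj)$, and its matrix is $J_{v,j}=e_ve_{vj}^\top-e_{vj}e_v^\top$. Let $\Pi$ project onto the words of length $\ell$, and put
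$$G(z)=\mu z+\sigma q\,\Pi z-(\sigma/q)e_\varnothing .$$
All our instances have $g=0$ and
$$F(z)=G(z)+\frac\sigma{\sqrt\beta}\sum_{v,j}J_{v,j}z. \tag{5}$$
The solution is $z_v^*=(q/\sqrt\beta)^{|v|}$. Indeed, every coordinate of $F(z^*)$ equals $(\mu+\sigma q-\sigma/q)z^*_v=0$.

Node $m$ owns a set $E_m$ of links, with at most one link leaving each word. Given $s\le n$, fix $\Lambda=\lfloor n/s\rfloor$ disjoint blocks of $s$ indices. Independently for each node and each link it owns, place the link in a uniformly random block. For a weight $\omega>0$, set
$$F_{m,i}(z)=G(z)+\omega\frac ns\sum_{\substack{(v,vj)\in E_m\\ \text{placed in a block containing }i}}J_{v,j}z .$$
Then $F_m=G+\omega\sum_{E_m}J_{v,j}$. Each component is $\mu$-strongly monotone. Splitting the words by parity of length makes it the operator of a quadratic saddle function. All $F_m(0)$ coincide, so $R_0=|z^*|$.

For $E\subseteq E_m$ we have $|\sum_EJ_{v,j}z|^2\le2\sum_E(z_v^2+z_{vj}^2)$. Hence the two Lipschitz constants are at most $\mu+\sigma+2\omega$ and $\mu+\sigma+2\omega\sqrt{n/s}$. Since $\mu\le L/2$, Assumption 2.1 holds whenever
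$$\sigma\le\omega\le L/6,\qquad \omega\sqrt{n/s}\le\bar L/6 .$$

The following three instances satisfy these conditions and (5).

- **Shared chain.** Take $\beta=1$, $s=\lceil n/r^2\rceil$ and $\sigma=\omega=L/6$. Every node owns every link. Here $\Lambda\ge n/(2s)\ge r^2/4$.
- **Tree.** Take $\beta=M$, $s=1$, $\omega=\bar L/(6\sqrt n)$ and $\sigma=\omega/\sqrt M$. Node $m$ owns the links $(v,vm)$.
- **Split chain.** Take $\beta=1$, $s=n$ and $\omega=L/6$. Two disjoint groups $V_0,V_1$ of equal size at least $M/20$ own the even and the odd links, respectively. Other nodes own none. Here $\sigma=\omega|V_0|/M\ge L/120$.

From now on, expectations include the random placements. The guarantees of a $(K,N)$-method remain valid after this averaging.

### B.2 Progress of an algorithm

Associate with node $m$ a rooted subtree $\mathcal T_m$, initially $\{\varnothing\}$. A communication round adds to it the trees of the node's in-neighbors. A local step with index $i$ *tests* each link $(v,vj)\in E_m$ for which, before the step, $v\in\mathcal T_m$ and $vj\notin\mathcal T_m$. The test *succeeds* if $i$ belongs to the block of that link, and then $vj$ joins $\mathcal T_m$. By induction, the memory of node $m$ is supported on $\mathcal T_m$.

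Choose a root-to-leaf ray uniformly and independently. Let $k$ be the largest length of a word on this ray that belongs to $\bigcup_m\mathcal T_m$ at termination.

**Lemma B.1.** If the output is an $\varepsilon$-solution, then $1+\mathbb Ek\ge\sigma\tau/(2L)$.

*Proof.* A word of length $j$ lies on the ray with probability $\beta^{-j}$. Since $|z^*|^2\le(1-q^2)^{-1}$, Jensen's inequality gives
$$\mathbb E|\hat z-z^*|^2\ge\mathbb E\sum_{j=k+1}^{\ell}q^{2j}\ge\big(q^{2\mathbb Ek+2}-\varepsilon\big)|z^*|^2 .$$
Thus $q^{2\mathbb Ek+2}\le2\varepsilon\le\sqrt\varepsilon$. Take logarithms. ∎

Call a success *early* if fewer than $\Lambda/2$ tests of the same link at the same node precede it. Otherwise call it *late*. A *causal path* is a trajectory on the nodes that may cross one current edge in each communication round and otherwise stays in place.

**Lemma B.2.**

(i) Given the past, each test is an early success with probability at most $2/\Lambda$.

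(ii) If a word belongs to some $\mathcal T_m$, there is a causal path that carries, in order, one success for each link from the root to that word. If the run has $N'$ local steps, at most $2N'/\Lambda$ of these successes are late.

*Proof.* Include in the past the algorithm's random seed, all test results, and, for each $m$, the placements at $m$ of the links already inside $\mathcal T_m$. These data determine all oracle answers so far. Given them, a link being tested is placed uniformly among the blocks not yet tried for it at that node. This proves (i).

For (ii), go back to the moment when the word first entered $\mathcal T_m$. If it came from a neighbor, continue with the same word at that neighbor. If it came from a success, continue with its parent word at $m$. Reversing this trace gives the path. All tests that precede one of its successes, for that link and node, occur after the previous success on the path. So different late successes use disjoint sets of at least $\Lambda/2$ local steps. ∎

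**Proof of Theorem 3.2.** On the shared chain, $\mathbb Ek\le N$, so Lemma B.1 gives $N+1\ge\tau/12$.

On the tree, each link has a single owner. Hence a local step tests at most one link of the ray, namely the first one outside $\bigcup_m\mathcal T_m$. By Lemma B.2 with $\Lambda=n$, early and late successes each contribute at most $2N/n$ to $\mathbb Ek$. Lemma B.1 gives $n+4N\ge r\sqrt{n/M}\,\tau/12$. Add the two bounds. ∎

### B.3 The networks

In the fixed case put $h=\lfloor\sqrt{\chi/5000}\rfloor$ and $B=1$. In the time-varying case put $h=\lfloor\chi/5000\rfloor$. In both cases $M\ge10h$. Let $H=4\lfloor M/(10h)\rfloor$, so that $\frac52Hh\le M\le5Hh$.

By [10], for every even $H$ there is a 3-regular bipartite multigraph on $H$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$. Its Laplacian gap therefore exceeds $1/6$. Call its vertices *hubs*. Distribute the other $M-H$ nodes, called *relays*, among its $3H/2$ edges, giving each edge $e$ a number $h_e\in[h,4h]$ of relays.

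- **Fixed network.** Replace each edge by a path through its relays, with unit weights. Let $W$ be the Laplacian divided by $6$.
- **Time-varying network.** Only every $B$-th round is active; in the others there are no edges and $W(t)=0$. In successive active rounds, the relays of each edge take turns, cyclically, as its center. The center is joined to the two hubs with weight $1$ and to the other relays of that edge with weight $1/h$. Let $W(t)$ be the Laplacian divided by $12$.

The *cell* of a hub consists of the hub and the relays of its three edges. It has at most $13h$ nodes. Divide a run into *periods*, ending a period after every $Bh$ communication rounds.

**Lemma B.3.** These networks satisfy Assumptions 2.3 and 2.4, respectively. During one period, every causal path stays in one cell.

*Proof.* The weighted degrees are at most $3$ and $6$, respectively, so the gossip matrices have norm at most one.

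For $x\in\mathbb R^M$, write the unscaled Laplacian energy of an active graph as $\mathcal E=\sum_e\mathcal E_e$. For $e=\{u,u'\}$, Cauchy–Schwarz gives
$$(x_u-x_{u'})^2\le c_1\mathcal E_e,\qquad \sum_{i\text{ relay of }e}(x_i-x_u)^2\le c_2\mathcal E_e,$$
with $(c_1,c_2)=(5h,20h^2)$ for paths and $(c_1,c_2)=(2,8h)$ for stars.

Let $\alpha$ be the mean of $x$ over the hubs. The gap of the base graph gives $\sum_u(x_u-\alpha)^2\le6c_1\mathcal E$. Assigning the relays of each edge to one of its hubs, we get
$$|Px|^2\le\sum_i(x_i-\alpha)^2\le(2c_2+26h\cdot6c_1)\mathcal E .$$
The coefficient is $820h^2$ for paths and $328h$ for stars. After scaling, the spectral gap is at least $1/(4920h^2)$ or $1/(3936h)$, respectively. In each case this is at least $1/\chi$, which proves the first claim.

For the second claim, it suffices to show that travel between distinct hubs takes more than $h$ active rounds. This is clear for paths. For stars, a trajectory leaving a hub enters the current center of an edge. Until that relay is the center again, the trajectory begins every active round at a non-center and can move only to the current center. So it needs at least $h_e$ further active rounds to reach a hub. ∎

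### B.4 The joint bound

**Proof of Theorems 3.3 and 3.4.** We treat both networks together.

**Part 1.** A regular bipartite multigraph has a perfect matching. Split one into two sets of $H/4$ edges. Form $V_0$ and $V_1$ by taking $h$ relays from each edge of the respective set. Both groups have size $Hh/4\ge M/20$, and no cell meets both.

On the split chain, the successes in Lemma B.2(ii) alternate between the two groups. By Lemma B.3, at most one of them occurs in each period. Lemma B.1 gives $2+K/(Bh)\ge\tau/240$. Since $\tau\ge1000$,
$$K\ge Bh\tau/500. \tag{6}$$

**Part 2.** Now use the shared chain. Give each hub $u$ a counter $X_u$, initially zero, and update it as follows.

- In a local step, increase $X_u$ by one if some node of its cell has an early success.
- At the end of a period, simultaneously replace each $X_u$ by the maximum counter among $u$ and its neighboring hubs.

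Two cells intersect only if their hubs are equal or adjacent. By Lemma B.3 and induction over periods, $\max_uX_u$ therefore bounds the number of early successes on any causal path. Lemma B.2(ii) gives
$$\mathbb Ek\le\mathbb E\max_uX_u+8N/r^2. \tag{7}$$

For $\theta>1$, let $\Phi=\sum_u\theta^{X_u}$. In a local step each node tests at most one link. So each counter increases with conditional probability at most $26h/\Lambda\le104h/r^2$. At the end of a period, $\Phi$ grows by a factor of at most $4$. Consequently, after $N'$ local steps and $j$ completed periods, the quantity
$$\Phi\,\exp(-104h\theta N'/r^2)\,4^{-j}$$
is a nonnegative supermartingale with initial value $H\le M$. Optional stopping and Jensen's inequality yield
$$\ln\theta\cdot\mathbb E\max_uX_u\le\ln M+\frac{104h\theta N}{r^2}+\frac{K\ln4}{Bh}.$$
Combining this with (7) and Lemma B.1 gives
$$\frac\tau{12}\le1+\frac{8N}{r^2}+\frac1{\ln\theta}\Big(\ln M+\frac{104h\theta N}{r^2}+\frac{K\ln4}{Bh}\Big). \tag{8}$$

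Take $N=b\tau$ and $\theta=r^2/(10^4hb)$. If $\theta\ge e$, then
$$1+\ln M\le\frac\tau{500},\qquad \frac{8N}{r^2}\le\frac\tau{1000},\qquad \frac{104h\theta N}{r^2}=0.0104\,\tau .$$
These terms sum to less than $\tau/24$. So (8) gives $K\ge Bh\tau\ln\theta/(24\ln4)$.

Together with (6), this proves, for every value of $\theta$,
$$K=\Omega\big(Bh\tau\max\{1,\ln\theta\}\big)=\Omega\Big(Bh\tau\log\Big(2+\frac{r^2}{bh}\Big)\Big).$$
Substituting the two values of $h$ finishes the proof. ∎

## C Proof of Theorem 4.2

Condition on the input of the stage. All sums over $k$ run from $0$ to $T-1$. For a sequence of random vectors, write
$$[\![\mathbf c^k]\!]=\Big(\sum_k\mathbb E\|\mathbf c^k\|^2\Big)^{1/2}.$$
This norm satisfies the triangle and Cauchy–Schwarz inequalities. Put $\gamma=\eta L=1/400$ and
$$e^k=\bar z^k-z^*,\qquad \boldsymbol\xi^k=\mathbf v^k-\mathbf F(\mathbf z^k),\qquad \mathbf f^k=\mathbf F(\mathbf z^k)-\mathbf F(z^*),$$
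$$R^2=\|\mathbf z^0-z^*\|^2+\eta^2\|P\mathbf s^0\|^2,\qquad E^2=\mathbb E|e^T|^2,$$
$$D^2=[\![\mathbf z^{k+1}-\mathbf z^k]\!]^2+p[\![\mathbf z^{k+1}-\mathbf w^k]\!]^2+a[\![\mathbf z^{k+1}-\mathbf y^k]\!]^2 .$$
Define $\bar D$ like $D$, with every vector replaced by its mean. Finally, let
$$U=[\![P\mathbf u^k]\!],\qquad X=[\![P\mathbf x^{k+1}]\!],\qquad Z=[\![P\mathbf z^{k+1}]\!],\qquad \Delta=R+\gamma\bar D .$$
All these quantities are finite, because a stage has finitely many outcomes.

We begin with the estimator.

**Lemma C.1.** Let $A_k$ be the mixing matrix in line 6. Then
$$[\![\bar v^{k+1}-\bar v^k]\!]\le4LD,\qquad [\![PA_k(\mathbf v^{k+1}-\mathbf v^k)]\!]\le\tfrac49LD, \tag{9}$$
$$\Big|\sum_k\mathbb E\langle\bar\xi^{k+1},e^{k+1}\rangle\Big|\le16LD\bar D. \tag{10}$$

*Proof.* Line 5 gives $\boldsymbol\xi^{k+1}=(1-a)\boldsymbol\xi^k+\boldsymbol\zeta^k$ with $\boldsymbol\xi^0=0$. Here $\boldsymbol\zeta^k$ is
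$$(1-a)\big[\hat{\mathbf F}(\mathbf z^{k+1})-\hat{\mathbf F}(\mathbf z^k)\big]+a\big[\hat{\mathbf F}(\mathbf z^{k+1})-\hat{\mathbf F}(\mathbf w^k)\big]$$
minus its conditional mean given everything before line 4. By (3), $\bar L/\sqrt b\le L\sqrt S$ and $a\bar L/\sqrt{bp}\le L\sqrt S/2$. So Assumption 2.1 yields
$$[\![\boldsymbol\zeta^k]\!]\le\frac{\bar L}{\sqrt b}\Big(1+\frac a{\sqrt p}\Big)D\le2L\sqrt S\,D .$$
Sum the inequality $\mathbb E\|\boldsymbol\xi^{k+1}\|^2\le(1-a)\mathbb E\|\boldsymbol\xi^k\|^2+\mathbb E\|\boldsymbol\zeta^k\|^2$ over $k$, and use $\boldsymbol\xi^{k+1}-\boldsymbol\xi^k=\boldsymbol\zeta^k-a\boldsymbol\xi^k$. This gives
$$\sqrt a\,[\![\boldsymbol\xi^k]\!]\le2L\sqrt S\,D,\qquad [\![\boldsymbol\xi^{k+1}-\boldsymbol\xi^k]\!]\le3L\sqrt S\,D. \tag{11}$$

The $\boldsymbol\zeta^k$ are martingale differences, and the nodes sample independently. Hence $\mathbb E\langle\zeta_m^k,\zeta_{m'}^l\rangle=0$ for $m\ne m'$ and all $k,l$. So every deterministic linear combination $\boldsymbol\nu$ of the $\boldsymbol\zeta^l$ satisfies
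$$\mathbb E|\bar\nu|^2=\frac{\mathbb E\|\boldsymbol\nu\|^2}M,\qquad \mathbb E\|PA_k\boldsymbol\nu\|^2\le\frac{\mathbb E\|\boldsymbol\nu\|^2}{81S}, \tag{12}$$
where the second bound uses the column condition in (2). Now write
$$\mathbf v^{k+1}-\mathbf v^k=(\mathbf f^{k+1}-\mathbf f^k)+(\boldsymbol\xi^{k+1}-\boldsymbol\xi^k).$$
The first term satisfies $[\![\mathbf f^{k+1}-\mathbf f^k]\!]\le LD$. Applying (11), (12) and $S\le M$ to the second proves (9).

For (10), put
$$c_k=\mathbb E\langle\bar\xi^k,\bar y^k-z^*\rangle,\qquad \rho_k=\mathbb E\langle\bar\xi^k,\bar z^{k+1}-\bar y^k\rangle .$$
Both $\mathbf z^{k+1}$ and $\mathbf y^{k+1}$ are determined before line 4. Therefore
$$\mathbb E\langle\bar\xi^{k+1},e^{k+1}\rangle=(1-a)(c_k+\rho_k),\qquad c_{k+1}=(1-a)(c_k+a\rho_k).$$
Since $c_0=0$, the second identity implies $\sum_k|c_k|\le\sum_k|\rho_k|$. By (11) and (12),
$$\sum_k|\rho_k|\le[\![\bar\xi^k]\!]\frac{\bar D}{\sqrt a}\le\frac{2L\sqrt S}{a\sqrt M}D\bar D=8LD\bar D .$$
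The first identity now gives (10). ∎

Next we bound the disagreement between the nodes.

**Lemma C.2.** We have $\gamma D\le2\Delta$, $\ U\le9\Delta$, $\ X\le2\Delta$ and $Z\le3\Delta$.

*Proof.* The proximal map is nonexpansive, so
$$\|P\operatorname{prox}_{\eta g}(\mathbf u)\|\le\|\operatorname{prox}_{\eta g}(\mathbf u)-\operatorname{prox}_{\eta g}(\bar u)\|\le\|P\mathbf u\| .$$
Every mixing matrix satisfies $PA=PAP$. Thus line 2 gives $X\le(X+U)/9$, and with line 3 we get
$$X\le U/8,\qquad Z\le2X\le U/4. \tag{13}$$

Let $Y=\eta[\![P\mathbf s^{k+1}]\!]$. Line 6 and (9) give $Y\le(R+Y)/9+4\gamma D/9$. Hence $Y\le R/8+\gamma D/2$.

Summing the identity $\mathbb E\|P\mathbf w^{k+1}\|^2=(1-p)\mathbb E\|P\mathbf w^k\|^2+p\,\mathbb E\|P\mathbf z^{k+1}\|^2$ gives the first bound below. Convexity gives the second in the same way:
$$\sqrt p\,[\![P\mathbf w^k]\!]\le R+\sqrt p\,Z,\qquad \sqrt a\,[\![P\mathbf y^k]\!]\le R+\sqrt a\,Z .$$
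Also $[\![P\mathbf z^k]\!]\le R+Z$, $\ \eta[\![P\mathbf s^k]\!]\le R+Y$ and $\eta[\![P\mathbf s^{k-1}]\!]\le2R+Y$. Since $\sqrt p+\sqrt a\le1$, line 1 and the definition of $D$ yield
$$U\le6R+Z+3Y,\qquad D\le\bar D+3R+4Z .$$
With (13), the first inequality gives $U\le8.5R+2\gamma D$. The second then gives $D\le\bar D+11.5R+2\gamma D$, so $D\le2\bar D+23R$. All four claims follow from $\gamma=1/400$ and (13). ∎

The next lemma recovers strong monotonicity even though the nodes evaluate their operators at different points.

**Lemma C.3.**
$$\sum_k\mathbb E\langle\bar f^{k+1},e^{k+1}\rangle\ge\frac\mu4[\![e^{k+1}]\!]^2-LZ^2-LX(E+Z+D).$$

*Proof.* Fix a node $m$ and an iterate $\mathbf z$, and put $e=\bar z-z^*$. Consider the points
$$o_1=z^*,\qquad o_2=z^*+e/2,\qquad o_3=z_m,\qquad o_4=z_m-e/2 .$$
Let $Q_{ij}=\langle F_m(o_i)-F_m(o_j),o_i-o_j\rangle$, which is nonnegative by monotonicity. Since $o_1+o_3=o_2+o_4$, expanding the inner products gives
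$$Q_{12}+Q_{23}+Q_{34}+Q_{41}=Q_{13}+Q_{24}.$$
As $o_4-o_2=z_m-\bar z$, it follows that $Q_{13}\ge Q_{12}-L|z_m-\bar z|^2$. The points $o_1,o_2$ do not depend on $m$. Averaging over $m$ and using the strong monotonicity of $F$, we obtain
$$\langle\mathbf f^k,\mathbf z^k-z^*\rangle\ge\frac\mu4|e^k|^2-L\|P\mathbf z^k\|^2. \tag{14}$$

The left side equals $\langle\bar f^k,e^k\rangle+\langle\mathbf f^k,P\mathbf z^k\rangle$. By line 3 and $\mathbf x^0=0$,
$$\sum_k\langle\mathbf f^{k+1},P\mathbf z^{k+1}\rangle=\langle\mathbf f^T,P\mathbf x^T\rangle-\sum_k\langle\mathbf f^{k+1}-\mathbf f^k,P\mathbf x^k\rangle .$$
The expectation of this expression is at most $L(E+Z)X+LDX$. Sum (14) over the iterates $1,\dots,T$ and subtract this bound. ∎

**Proof of Theorem 4.2.**

**Part 1.** Let $\mathbf t=\operatorname{prox}_{\eta g}(\mathbf u^k)$. Its mean is $\bar z^{k+1}$. We have $u_m^k-t_m\in\eta\,\partial g(t_m)$, and (1) says that $-F(z^*)\in\partial g(z^*)$. Monotonicity of $\partial g$ gives
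$$\langle\mathbf u^k-\mathbf t+\eta F(z^*),\mathbf t-z^*\rangle\ge0 .$$
Separate the means and use $\langle P\mathbf u^k-P\mathbf t,P\mathbf t\rangle\le\frac14\|P\mathbf u^k\|^2$. This yields
$$\langle\bar u^k-\bar z^{k+1}+\eta F(z^*),e^{k+1}\rangle\ge-\tfrac14\|P\mathbf u^k\|^2. \tag{15}$$

Define
$$\Psi^k=(1-p-a)|e^k|^2+|\bar w^k-z^*|^2+|\bar y^k-z^*|^2 .$$
Then $\Psi^0\le3R^2$ and $\mathbb E\Psi^T\ge E^2/2$. By lines 3 and 7,
$$\mathbb E\Psi^{k+1}\le\mathbb E\big[|e^{k+1}|^2+(1-p)|\bar w^k-z^*|^2+(1-a)|\bar y^k-z^*|^2\big].$$

Set $\mathbf v^{-1}=\mathbf v^0$. Mixing preserves means, so $\bar s^k=\bar v^k$ for $k\ge-1$. Substitute line 1 into (15), and apply
$$2\langle o-\bar z^{k+1},e^{k+1}\rangle=|o-z^*|^2-|e^{k+1}|^2-|o-\bar z^{k+1}|^2$$
to $o=\bar z^k,\bar w^k,\bar y^k$, with weights $1-p-a$, $p$, $a$. The distances to $z^*$ contribute at most $\mathbb E[\Psi^k-\Psi^{k+1}]$ in expectation. Summing over $k$ and using $1-p-a\ge1/2$, we get
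$$2\eta\sum_k\mathbb E\langle2\bar v^k-\bar v^{k-1}-F(z^*),e^{k+1}\rangle\le3R^2-\frac{E^2}2-\frac{\bar D^2}2+\frac{U^2}2. \tag{16}$$

**Part 2.** Put $d^k=\bar v^k-\bar v^{k-1}$, so that $d^0=0$. Then
$$2\bar v^k-\bar v^{k-1}-F(z^*)=\bar f^{k+1}+\bar\xi^{k+1}-(d^{k+1}-d^k).$$
Summation by parts and (9) give
$$\sum_k\mathbb E\langle d^{k+1}-d^k,e^{k+1}\rangle=\mathbb E\langle d^T,e^T\rangle-\sum_k\mathbb E\langle d^k,e^{k+1}-e^k\rangle\le4LD(E+\bar D).$$
Insert this bound, (10) and Lemma C.3 into (16), and then apply Lemma C.2:
$$\begin{aligned}
\frac{\eta\mu}2[\![e^{k+1}]\!]^2+\frac{E^2}2+\frac{\bar D^2}2
&\le3R^2+\frac{U^2}2+\gamma D(8E+40\bar D+2X)+2\gamma(Z^2+XZ+XE)\\
&\le52\Delta^2+17\Delta E+80\Delta\bar D\\
&\le6600\Delta^2+\frac{E^2}2+\frac{\bar D^2}4 .
\end{aligned}$$
The last step is Young's inequality. Since $\Delta^2\le2R^2+2\gamma^2\bar D^2$ and $13200\gamma^2\le1/8$, we conclude that
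$$\frac{[\![e^{k+1}]\!]^2}{800\kappa}+\frac{\bar D^2}8\le13200R^2. \tag{17}$$

**Part 3.** By (17), $\gamma\bar D\le R$. Hence $\Delta\le2R$ and $Z\le6R$. It follows that
$$[\![\mathbf z^{k+1}-z^*]\!]^2=[\![e^{k+1}]\!]^2+Z^2\le1.1\cdot10^7\,\kappa R^2 .$$
Convexity and the choice of $T$ give $\mathbb E\|\mathbf z^+-z^*\|^2\le R^2/4$.

Finally, $(\mathbb E\|\mathbf z^+-\mathbf z^0\|^2)^{1/2}\le3R/2$. So the definition of $\mathbf s^+$ yields
$$\eta\big(\mathbb E\|P\mathbf s^+\|^2\big)^{1/2}\le\frac19\Big(R+\frac32\gamma R\Big)\le\frac R2 .$$
Each of the two terms on the left side of Theorem 4.2 is therefore at most $R^2/4$ in expectation. ∎
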